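# How Far Can Opinions Drift on Society Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basic diffusion process of Faliszewski, Gonen, Koutecký, and Talmon, in which voters who share a ranking of $m$ candidates adopt an adjacent ranking if it holds a local majority. This process can reverse an individual ranking completely. We show that it nevertheless moves the average voter by only $O(m)$ swaps, however many voters there are. The worst case is $m-O(\log m)$ for asynchronous diffusion and, for large $m$, lies between $3.40m$ and $3.77m$ for synchronous diffusion. We also determine, as $m\to\infty$, the largest Borda lead per voter that diffusion can overturn. It is $(\log_4\frac43+o(1))m\approx0.2075m$ in the asynchronous case. In the synchronous case it is $(\frac12-o(1))m$, which is asymptotically the largest lead that a candidate can have.

## 1 Introduction

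A campaign that persuades some voters can hope that peer pressure will persuade many more. Faliszewski et al. [9] model this effect with *society graphs*. Voters with the same ranking form a cluster, and two clusters are connected if their rankings differ by one swap. A cluster adopts the ranking of a neighbor that holds a majority in its neighborhood. Clusters update either one at a time (asynchronously) or all at once (synchronously). For a broad class of voting rules, Faliszewski et al. show that finding an optimal campaign is fixed-parameter tractable in the number $m$ of candidates.

We ask how much of the campaigner's work the diffusion can do. Can it carry a whole electorate to a distant opinion, and is any lead safe from it? There is no evident obstacle. The graph has $m!$ vertices, the weights are arbitrary, and one voter can be carried through all $\binom m2$ swaps. It turns out that every change of opinion consumes entropy, and that the swap graph has too little room to store the entropy needed for a long collective journey.

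Our contributions, all for the basic process just described, are the following.

1. **Asynchronous drift.** In every society and for every update order, the average voter changes her ranking at most $m-1$ times. For some societies and update orders, she ends $m-O(\log m)$ swaps from where she began.

2. **Synchronous drift.** The average voter changes her ranking at most $3.77(m-1)$ times. She can end $(\gamma-o(1))m$ swaps away, where $\gamma=3.403\ldots$ solves $(1+\gamma)^{1+\gamma}=(2\gamma)^\gamma$. For large $m$, simultaneous updates can thus move a society more than three times as far as any asynchronous schedule can move any society.

3. **Safe leads.** Let $\kappa=\log_4\frac43=0.2075\ldots$ A Borda lead of more than $\kappa m+\log_2 m+2$ points per voter survives every asynchronous diffusion, and the constant $\kappa$ is optimal. Synchronous diffusion can overturn a lead of $(\frac12-o(1))m$, although no lead exceeds $m/2$. Under both processes, a candidate ranked first by a $1-o(1)$ fraction of the voters can become Pareto-dominated.

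The upper bounds are not asymptotic. The constructions concern large $m$ and use at least exponentially many voters, which is unavoidable (Remark 1). We do not determine the exact constant for synchronous drift.

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the upper bounds. Section 5 constructs societies with large drift, and Section 6 constructs societies in which large leads are overturned. Section 7 lists open problems.

## 2 Related Work

### 2.1 Diffusion of Preferences

Faliszewski et al. [9] prove that their process converges after at most as many non-redundant steps as there are voter types. Koutecký and Talmon [15] extend the algorithmic framework to several campaigners. These works concern computation, and we know of no earlier study of how far the process can move a society.

Brill et al. [5] and Zehmakan [19] study swap-based diffusion on networks of individuals, and Auletta et al. [2] show that social pressure on such networks can subvert a majority. Berenbrink et al. [3] place the graph on the opinions, as we do, and analyze stabilization and cluster sizes for a randomized voter model. Limits on how far opinions travel are known for other processes, such as committee replacement [1] and local averaging [11].

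### 2.2 Merging Processes

The work closest in technique concerns *total acquisition* [16], where a vertex may pass all its weight to a neighbor that is at least as heavy. Every asynchronous diffusion step is such a move. A moving cluster at least doubles, so each of $n$ voters moves at most $\log_2 n$ times. This fact has been combined with counts of nearby vertices on geometric graphs and lattices [13, 14]. McIlroy [17] determined the maximum total cost of small-to-large merging, and the asynchronous half of our Lemma 2 is the standard weighted form of his bound. By itself it gives an average of $O(m\log m)$ moves.

Doubling fails for synchronous diffusion, because a cluster can move to a vertex whose occupants are leaving. The same happens in distributed clustering [6], for which van den Berg et al. [4] construct flows along trees. Our synchronous construction is also a flow along a tree, but it must satisfy a majority condition.

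### 2.3 Other Related Work

We use standard facts about entropy [7] and Lehmer codes. Faliszewski et al. [8] likewise use Lehmer codes to count nearby rankings. Our tree embedding uses Gilbert's greedy codes [10], and its aim of keeping diverging branches apart resembles that of Schulman's tree codes [18]. Concentration bounds of the Chernoff–Hoeffding type [12] appear in Section 6.

## 3 Formal Model and Extremal Problems

We write $\log$ for the binary logarithm and measure entropy $H$ in bits. Throughout, $m\ge4$, and asymptotic notation refers to $m\to\infty$.

### 3.1 Societies and Diffusion

Let $P_m$ be the graph on the rankings of $m$ candidates in which two rankings are adjacent if they differ by a swap of consecutive candidates. Its metric is the swap distance $d$. A *society* gives each ranking $v$ a weight $w_v$, the number of voters holding it, and $n=\sum_v w_v$.

A nonempty vertex $v$ is *dominated* by a neighbor $x$ if $w_x$ exceeds the combined weight of $v$ and all other neighbors of $v$. An *asynchronous step* moves the voters of one dominated vertex to its dominating neighbor. A *synchronous step* does this for all dominated vertices at once. A *run* continues until no vertex is dominated. This is the basic process of [9]. Empty vertices stay empty. Scaling the weights changes nothing, so our constructions may use rational weights.

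**Example 1.** Put weights $1,2,4,\ldots$ along a shortest path from a ranking to its reverse. Synchronous diffusion moves everybody to the heavy end. So does asynchronous diffusion, if we update the vertices in order from the light end. The first voter travels $\binom m2$ swaps, while the average voter travels less than one.

### 3.2 Drift and Borda Leads

Fix a run and choose a voter uniformly at random. Let $X$ be her initial ranking, $Y$ her final ranking, and $L$ her number of moves. The *drift* of the run is $\mathbb E\,d(X,Y)$, which is at most $\mathbb EL$.

Under the Borda rule, position $i$ earns $m-i$ points. The *lead* of a unique winner is its score minus the second-highest score, divided by $n$. The other candidates average at least $(m-2)/2$ points per voter, so a lead is at most $m/2$. A run *overturns* the lead if this candidate is not a winner at the end.

### 3.3 Counting Nearby Rankings

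Fix a ranking $c_1\succ\cdots\succ c_k$. The *Lehmer code* of a ranking $x$ is $(I_2,\ldots,I_k)$, where $I_i$ counts the indices $j<i$ such that $x$ ranks $c_j$ below $c_i$. Rankings correspond bijectively to integer vectors with $0\le I_i<i$. The entries sum to the distance from the fixed ranking, and a swap changes exactly one entry, by one.

Among nonnegative integer random variables with mean $x$, the geometric one has the largest entropy, namely
$$g(x)=(1+x)\log(1+x)-x\log x .$$
The function $g$ is increasing and strictly concave, with $g(0)=0$. Hence $g(x)/x$ is strictly decreasing. We will use
$$g(1)=2,\qquad g(\gamma)=\gamma,\qquad g(\tfrac13)=2\kappa+\tfrac23,\qquad g(x)\le2\kappa+2x. \tag{1}$$
The last inequality is the tangent bound at $x=1/3$.

**Lemma 1.** *Any two random rankings $X,Y$ of $k\ge2$ candidates satisfy*
$$H(X\mid Y)\le(k-1)\,g\!\left(\frac{\mathbb E\,d(X,Y)}{k-1}\right).$$

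*Proof.* Let $(I_2,\ldots,I_k)$ be the code of $X$ relative to $Y$. Then $H(X\mid Y)\le\sum_iH(I_i)\le\sum_i g(\mathbb EI_i)$, and concavity gives the claim. ∎

## 4 Limits of Diffusion

### 4.1 The Entropy Cost of a Move

**Lemma 2.** *Every asynchronous run satisfies $H(X\mid Y)\ge2\,\mathbb EL$. Every synchronous run satisfies $H(X\mid Y)\ge\frac{0.65}{\ln2}\,\mathbb EL$.*

*Proof.* Clusters never split, so $Y$ is a function of $X$ and $H(X\mid Y)=H(X)-H(Y)$. It suffices to bound the entropy that the distribution $w/n$ loses in each step.

An asynchronous step moves a weight $a$ onto a weight $b>a$. The loss is $\frac{a+b}{n}h_2(\frac a{a+b})$, where $h_2$ is the binary entropy function. As $h_2(t)\ge2t$ on $[0,\frac12]$, the loss is at least $2a/n$.

Now consider a synchronous step from $w$ to $w'$, ignoring the vertices with $w_v=0$. Let $f(v)$ be the destination of $v$, with $f(v)=v$ if $v$ stays, and put $r_v=w'_v/w_v$. Let $A$ be the set of moving vertices. Let $B\subseteq A$ consist of those whose destination stays. The entropy loss, multiplied by $n\ln2$, is
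$$\Lambda=\sum_v w_v\ln\frac{w'_{f(v)}}{w_v}=\sum_{v\in A}w_v\ln\frac{w_{f(v)}}{w_v}+\sum_xw_xr_x\ln r_x. \tag{2}$$
We must show that $\Lambda\ge0.65\sum_{v\in A}w_v$. We use three observations.

First, the vertices that move to $v\in A$ are lighter than $v$, so they differ from $f(v)$. Domination therefore gives $w_{f(v)}/w_v>1+r_v$.

Second, the function $(1+t)\ln(1+t)$ is convex and vanishes at $0$, so it is superadditive. For a staying vertex $x$ this gives
$$w_xr_x\ln r_x\ge\sum_{v\in B:\,f(v)=x}(w_x+w_v)\ln\Big(1+\frac{w_v}{w_x}\Big).$$
Adding the summand of $v$ to its term $w_v\ln(w_x/w_v)$ in (2) yields $w_vG(w_x/w_v)$, where $G(y)=(1+y)\ln(1+y)-y\ln y$. This is at least $w_vG(1+r_v)$.

Third, counting the weight that arrives at moving vertices gives $\sum_{v\in A}w_vr_v=\sum_{v\in A\setminus B}w_v$.

Together these show that, for every real $\mu$,
$$\Lambda\ge\sum_{v\in A\setminus B}w_vF_1(r_v)+\sum_{v\in B}w_vF_2(r_v), \tag{3}$$
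where
$$F_1(r)=\ln(1+r)+r\ln r+\mu(1-r),\qquad F_2(r)=G(1+r)+r\ln r-\mu r.$$
Both functions are convex, since $F_1''=\frac1r-\frac1{(1+r)^2}$ and $F_2''=\frac1r-\frac1{(1+r)(2+r)}$. For $\mu=1.24$, direct evaluation gives
$$F_1(0.71)>0.652,\qquad 0<F_1'(0.71)<0.0025,$$
$$F_2(0.821)>0.654,\qquad0<F_2'(0.821)<0.001 .$$
The tangent lines at these points exceed $0.65$ on $[0,\infty)$, and hence so do $F_1$ and $F_2$. ∎

**Remark 1.** Lemma 2 does not use the structure of $P_m$. On any undirected graph with $\tau$ nonempty voter types, $H(X)\le\log\tau$ gives $\mathbb EL\le\frac12\log\tau$ for asynchronous runs and $\mathbb EL\le1.07\log\tau$ for synchronous runs. In particular, drift $\Omega(m)$ requires $2^{\Omega(m)}$ voters.

### 4.2 Drift and Safe Leads

**Theorem 1.** *Every asynchronous run on $P_m$ has $\mathbb EL\le m-1$, and every synchronous run has $\mathbb EL\le3.77(m-1)$. The same bounds hold for the drift.*

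*Proof.* Put $x=\mathbb EL/(m-1)$. In the asynchronous case, Lemmas 1 and 2 give $2x\le g(x)$, so $x\le1$. In the synchronous case they give $0.65x\le G(x)$. Since $G(3.77)<2.45<0.65\cdot3.77$, we get $x<3.77$. ∎

This bound still allows all the moves to be spent on one candidate. In the asynchronous case they cannot be, because the position of one candidate stores very little entropy.

**Theorem 2.** *An asynchronous run changes the difference between any two Borda scores by at most $n(\kappa m+\log m+2)$. Hence a candidate whose lead exceeds $\kappa m+\log m+2$ remains the unique winner.*

*Proof.* Fix candidates $p,q$, and let $L'$ count the random voter's moves that involve neither of them. Let $X',Y'$ be the restrictions of $X,Y$ to the other candidates, so that $d(X',Y')\le L'$. The ranking $X$ is determined by $X'$ and the positions of $p$ and $q$. By Lemmas 1 and 2 and by (1),
$$2\,\mathbb EL\le H(X\mid Y)\le2\log m+H(X'\mid Y')\le2\log m+2\kappa m+2\,\mathbb EL' .$$
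Thus $\mathbb E(L-L')\le\kappa m+\log m$.

The position of $q$ minus that of $p$ equals the number of other candidates above $q$, minus the number above $p$, plus or minus one. It therefore changes by at most $L-L'+2$. ∎

These theorems limit what a campaigner gains from diffusion. As in [9], a unit of budget buys one upward shift of the preferred candidate $p$ in one vote, before the diffusion starts.

**Corollary 1.** *Suppose that $b$ unit shifts, followed by a run, make $p$ a winner under some voting rule.*

1. *Without diffusion, $p$ can be made a winner by at most $b+n(m-1)$ swaps if the run is asynchronous, and by at most $b+3.77n(m-1)$ swaps if it is synchronous.*
2. *If the rule is Borda, the run is asynchronous, and $p$ initially trails some candidate by $\Gamma$ points, then $b\ge\Gamma-n(\kappa m+\log m+3)$.*

*Proof.* For the first claim, buy the swaps that the run performs and apply Theorem 1. For the second, the shifts give $p$ at most $b$ points and cost its rival at most $n$. Now apply Theorem 2. ∎

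## 5 Societies with Large Drift

In all our constructions, voters flow along a tree toward its root. A *word tree* is a finite prefix-closed set of words over the positive integers. The parent of a word is obtained by deleting its last letter, and the root is the empty word $\varnothing$. We write $|x|$ for the depth of a node and $\|x\|$ for the sum of its letters. The *level* of an edge is the depth of its lower endpoint.

A *placement* of a rooted tree in $P_k$ is an injective map $\pi$ that sends edges to edges. A *chord* is a pair of nonadjacent nodes with adjacent images. Chords matter because they can prevent domination.

### 5.1 Asynchronous Diffusion

The asynchronous bound of Lemma 2 is tight when merging clusters have nearly equal weights. So we want the children of a node to supply about $\frac12,\frac14,\frac18,\ldots$ of its final weight. The next lemma arranges this, using $O(\log m)$ extra candidates to neutralize chords. Put $\Delta=\lceil8\log m\rceil+1$ and $m'=m-4\Delta$.

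**Lemma 3.** *Let $m$ be large, and let $T$ be a word tree with $\|x\|\le m^2$ for all nodes $x$. Let $\pi$ be a placement of $T$ in $P_{m'}$. Suppose that for every chord $\{u,v\}$, neither node is an ancestor of the other and $\big|\|u\|-\|v\|\big|\le2\log m$.*

*Then there are a society over $m$ candidates and an asynchronous run that ends in consensus, with the following properties.*

1. *Every voter ranks the $4\Delta$ new candidates last, each within one position of its final position.*
2. *On the old candidates, $Y=\pi(\varnothing)$ and $X=\pi(Z)$, where the random node $Z$ satisfies, for all $x\in T$,*
$$\Pr[x\text{ is a prefix of }Z]\ge(1-2/m)\,2^{-\|x\|}.$$

*Proof.* Let $\eta=m^{-3}$, $\rho=\frac12-\eta$, and $M(x)=\rho^{\|x\|}$. Give node $x$ the total weight
$$a(x)=M(x)-\sum_{j:\,xj\in T}M(xj)>0 .$$
The subtree of $x$ then has weight $M(x)=(1-2\eta)^{\|x\|}2^{-\|x\|}\ge(1-2/m)2^{-\|x\|}$, and the whole tree has weight $1$.

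Append the new candidates in a fixed order, grouped into $2\Delta$ consecutive pairs. Call the resulting extension of $\pi(x)$ the *hub* of $x$. It has $\Delta$ *satellites*, each obtained by swapping one pair. We use the first $\Delta$ pairs if $\pi(x)$ is an even permutation, and the last $\Delta$ pairs otherwise. Adjacent rankings have opposite parities, so among all hubs and satellites, a satellite is adjacent only to its own hub.

Divide $a(x)$ among the hub and its satellites in the proportions $2:1:2:4:\cdots:2^{\Delta-1}$. The hub can absorb its satellites in increasing order of weight. Before it does so, its weight is at most $m^{-8}M(x)$.

We process the tree depth-first. To process $x$, first absorb its satellites. Then take its children $v=xj$ in decreasing order of $j$, process $v$, and move the hub of $v$ to the hub of $x$.

It remains to check that this last move is legal. The hub of $v$ has weight $\rho^jM(x)$. The hub of $x$ has weight at least
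$$(1-\rho-\cdots-\rho^j)M(x)\ge(\rho^j+\eta)M(x).$$
Every other nonempty neighbor of the hub of $v$ is the hub of a node $u$ joined to $v$ by a chord. Such a node is not an ancestor of $v$, so it has not been visited yet. Also $M(u)\le4^{2\log m}M(v)=m^4M(v)$. These neighbors thus weigh less than $m\cdot m^{-8}\cdot m^4M(v)\le\eta M(x)$ in total, and the move is legal. ∎

Let $\omega$ be an infinite random word whose letters are independent and equal $j$ with probability $2^{-j}$. Then $2^{-\|x\|}$ is the probability that $x$ is a prefix of $\omega$.

**Theorem 3.** *There are asynchronous runs on $P_m$ with drift $m-O(\log m)$.*

*Proof.* Start with the ranking $c_1\succ\cdots\succ c_{m'}$ and a pointer at $h=\lceil2\log m\rceil+1$. Interpret a letter $j$ as follows: advance the pointer by $j-1$, to some index $i$, and move $c_i$ up by one position. Let $T$ consist of the words for which the pointer stays at most $m'$ and each $c_i$ is moved up fewer than $i$ times. Let $\pi(x)$ be the resulting ranking.

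Candidates are handled in increasing order, so the Lehmer code of $\pi(x)$ records how often each one was moved up. Hence $\pi$ is a placement and $d(\pi(x),\pi(\varnothing))=|x|$. Moreover, $\|x\|$ is $|x|$ plus the total advance of the pointer, which is at most $m^2$.

If two images are adjacent, then one word $u$ moves some $c_i$ once more than the other word $v$, and they agree otherwise. If $i$ is at least the final pointer of $v$, then $u$ is a child of $v$. If not, their final pointers agree, so $\|u\|=\|v\|+1$. The ends of a chord differ in depth by one, so neither is an ancestor of the other. Thus Lemma 3 applies, and the drift is at least
$$\mathbb E|Z|\ge(1-2/m)\sum_{x\in T\setminus\{\varnothing\}}2^{-\|x\|}.$$

The sum is the expected length of the longest prefix of $\omega$ in $T$. Read the letter $j$ as $j-1$ tails followed by one head of a fair coin. Then $\omega$ prescribes $S_i$ moves of $c_i$, where $S_h,\ldots,S_{m'}$ are independent and $\Pr[S_i\ge t]=2^{-t}$. Their sum $S$ has mean $m'-h+1$ and second moment $O(m^2)$.

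The longest prefix has length $S$ unless $S_i\ge i$ for some $i$. That event has probability at most $2^{1-h}\le m^{-2}$, so by the Cauchy–Schwarz inequality it contributes $O(1)$ to $\mathbb ES$. The drift is therefore $m-O(\log m)$. ∎

### 5.2 Placing Trees Without Chords

In a synchronous run we cannot schedule around chords, so we avoid them altogether. Roughly $2^{g(\alpha)k}$ rankings lie within distance $\alpha k$ of a vertex of $P_k$. The next lemma shows that every tree of small degree whose growth is uniformly slow enough for this volume fits as an induced subgraph. The forbidden swaps in the statement are needed in Section 6.

**Lemma 4.** *Fix $\alpha,\beta,\varepsilon>0$ with $\alpha\beta<g(\alpha)$. There is a constant $s$ such that the following holds for all large $k$. Let $T$ be a rooted tree of depth at most $\alpha k$ and maximum degree at most $\log^2k$. Suppose that for every $N\ge\sqrt k$, each node has at most $2^{\beta N}$ descendants exactly $N$ levels below it. Let each edge have at most one forbidden pair of consecutive positions.*

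*Then $T$ has a chordless placement $\pi$ in $P_k$ such that:*

1. *no edge swaps its forbidden pair;*
2. *$d(\pi(x),\pi(\varnothing))\ge(1-\varepsilon)|x|$ for every node $x$;*
3. *the positions of a candidate in $\pi(x)$ and $\pi(\varnothing)$ always differ by at most $s$.*

*Proof.* We divide the root ranking into short segments and rearrange candidates only within segments. Long-term information about a node is kept in segments called *lanes*, and short-term information in segments called *switches*.

**Alphabet.** We first find constants $s,\ell$ such that the set $\Sigma$ of permutations of $s$ elements with exactly $\ell$ inversions satisfies
$$\ell>\alpha s,\qquad\log|\Sigma|>\beta\ell. \tag{4}$$
Choose $\alpha'>\alpha$ with $\alpha'\beta<g(\alpha')$. Set $I_i=0$ for $i\le\sqrt s$, and for $\sqrt s<i\le s$ let the $I_i$ be independent geometric variables of mean $\alpha'$. As $s\to\infty$, with probability $1-o(1)$ they form a Lehmer code with sum $(\alpha'+o(1))s$. Each such outcome has probability $2^{-(g(\alpha')+o(1))s}$. Only $O(s)$ sums occur, so one of them, $\ell$, is attained by at least $2^{(g(\alpha')-o(1))s}$ codes. This gives (4) for large $s$.

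**Parameters.** Fix an integer $R\ge\max(3,1/\varepsilon)$ with $(1-1/R)\log|\Sigma|>\beta\ell$. Call two edges *close* if they lie on a common path of at most $2R$ edges. Each edge is close to at most $Q=(\log k)^{O(1)}$ others. Let $N$ be the least multiple of $R$ with $N\ge\sqrt k$, and put
$$N'=(1-1/R)N,\qquad K=\lceil N'/\ell\rceil+Q+2,\qquad U=K\ell-N'=O(Q+1).$$
Greedy selection gives a code in $\Sigma^K$ of minimum Hamming distance at least $2U+2$ and size at least
$$|\Sigma|^K/(K|\Sigma|)^{2U+1}\ge2^{\beta N}.$$

*Stage* $i$ consists of levels $(i-1)N+1,\ldots,iN$. Each stage gets its own $K$ lanes, each of $s$ consecutive candidates. We also reserve $3N$ pools of $Q+2$ switches, where a switch is a pair of consecutive candidates. By (4), these disjoint segments use at most $(\alpha s/\ell+o(1))k<k$ candidates.

**Placement.** Give the root any codeword. For $i\ge1$, give each node of depth $iN$ a codeword, so that nodes with a common ancestor at depth $(i-1)N$ get different ones. For each symbol in $\Sigma$, fix a sequence of $\ell$ swaps that produces it. Below a node of depth $iN$, we try to write its codeword into the lanes of stage $i+1$, one symbol per lane.

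We assign swaps to the edges in order of level.

- An edge whose level $t$ is divisible by $R$ toggles a switch in pool $t\bmod3N$.
- Any other edge performs the next swap in an unfinished lane of its stage.

A root path has at most $N'$ lane edges in a stage, so at least $Q+2$ lanes are always unfinished. In both cases we can therefore choose a segment that does not contain the forbidden pair and is not used by any previously handled close edge. At the end of a stage, at most $U$ of its lanes are unfinished.

Properties 1 and 3 hold by construction. A node of depth $t$ has exactly $t-\lfloor t/R\rfloor$ inversions in its lanes, which gives property 2.

**Separation.** Let $x,y$ be distinct nonadjacent nodes. We show that $d(\pi(x),\pi(y))\ge2$, which proves that $\pi$ is injective and chordless. If their depths differ by at least three, this follows from the count of lane inversions. Otherwise, let $z$ be their last common ancestor and put $j=\min(|x|,|y|)-|z|$.

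*Case $j<R$.* The path from $x$ to $y$ has between $2$ and $2R$ edges. They are pairwise close, so they change different segments.

*Case $R\le j<2N$.* Let $t$ be the first multiple of $R$ greater than $|z|$. The two branches from $z$ contain distinct close edges of level $t$. These toggle different switches of one pool. Each branch has at most $2N+1\le3N$ edges, so it uses this pool only once. The images of $x$ and $y$ thus differ in both switches.

*Case $j\ge2N$.* Choose $i$ with $(i-1)N\le|z|<iN$. The ancestors of $x$ and $y$ at depth $iN$ have different codewords, and both branches have completed stage $i+1$. The codewords differ in at least $2U+2$ lanes, and at most $2U$ lanes are unfinished in $x$ or in $y$. So the images differ in at least two lanes. ∎

### 5.3 Synchronous Diffusion

Suppose that a complete binary tree is placed without chords, with weights decreasing by a factor slightly greater than two per level. Then all levels advance together, at a cost of about one bit per move. However, the voters are not concentrated near the leaves. Adding a light third child corrects this.

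Let $m\le D\le4m$ and $\delta=\lceil\log m\rceil/m$. Let $T_D$ consist of the words over $\{1,2,3\}$ of length at most $D$ that contain at most $\log^2m$ threes. Put $\rho_1=\rho_2=\frac12-\delta$ and $\rho_3=4\delta$. The weight $\rho(x)$ of a word is the product of the weights of its letters.

**Lemma 5.** *Let $m$ be large, and place $T_D$ without chords, with weights $\rho(x)$. Each synchronous step moves every voter outside the root to the parent of her node.*

*Proof.* Define
$$w_t(x)=\sum_{y:\ |y|=t,\ xy\in T_D}\rho(xy).$$
We show by induction that after $t$ steps each non-root node $x$ has weight $w_t(x)$, and the root has weight at least $w_t(\varnothing)$.

Let $v$ be a nonempty child of $x$. The set $T_D$ is closed under deleting any letter, so
$$w_t(v)\le(\tfrac12-\delta)\,w_t(x),\qquad w_{t+1}(v)\le(1+2\delta)\,w_t(v).$$
The children of $v$ have total weight $w_{t+1}(v)$, and
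$$w_t(v)+w_{t+1}(v)\le(1-2\delta)(1+\delta)\,w_t(x)<w_t(x).$$
So $x$ dominates $v$. The root is heavier than each of its children and stays. This completes the induction. ∎

The initial node of a random voter can be sampled as follows. Choose a length $t\in\{0,\ldots,D\}$ with probability proportional to $(1+2\delta)^t$. Choose $t$ independent letters with probabilities $\rho_j/(1+2\delta)$. Finally, condition on the word belonging to $T_D$.

Before conditioning, the expected number of threes is $O(\log m)$ and $\mathbb E(D-t)\le1/(2\delta)=o(m)$. By Markov's inequality,
$$\text{the conditioning event has probability }1-o(1),\text{ and a }1-o(1)\text{ fraction of voters start at depth }D-o(m). \tag{5}$$
We also note that
$$\text{each node of }T_D\text{ has at most }2^N(N+1)^{\log^2m}\text{ descendants }N\text{ levels below it.} \tag{6}$$

**Theorem 4.** *There are synchronous runs on $P_m$ with drift at least $(\gamma-o(1))m$.*

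*Proof.* Fix $\alpha\in(2,\gamma)$ and $\varepsilon>0$, and choose $\beta>1$ with $\alpha\beta<g(\alpha)$. By (6), Lemma 4 places $T_{\lfloor\alpha m\rfloor}$ in $P_m$ without chords. By Lemma 5, all voters reach the root. By (5), the drift is at least $(1-\varepsilon)(\alpha-o(1))m$. Let $\alpha\to\gamma$ and $\varepsilon\to0$. ∎

## 6 Overturning Borda Leads

We now direct a large share of the moves against one candidate $p$. The other candidates store the entropy that pays for these moves.

### 6.1 Moving a Single Candidate

Let the edges of a rooted tree $T$ be divided into *special* and *ordinary* ones. Assume that each node has at most one special edge to a child, and that each root path has at most $\lambda\le k$ special edges. Let $T^\circ$ be obtained by contracting the special edges.

**Lemma 6.** *If $T^\circ$ satisfies the hypotheses of Lemma 4, then $T$ has a placement in $P_{k+1}$ with the following properties.*

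1. *If the path to $x$ has $i$ special edges, then $\pi(x)$ ranks a fixed candidate $p$ in position $\lambda+1-i$.*
2. *Every other candidate stays within $O(1)$ positions of its position at the root.*
3. *For each chord there are a node $z$ and an integer $j\ge1$ such that one end is reached from $z$ by $j$ special edges, and the other by an ordinary edge followed by $j$ special edges.*

*Proof.* Property 1 prescribes the position of $p$ at each node. For each ordinary edge, forbid the swap of the two positions between which $p$ is to be inserted, if there are two. Apply Lemma 4 to $T^\circ$ and insert $p$. All edges map to edges. The nodes of a contracted class form a downward path and give $p$ different positions, so the map is injective. Property 2 follows from Lemma 4.

Suppose that $u,v$ have adjacent images. If the swap involves $p$, then they belong to one class and are joined by a special edge. Otherwise their classes are adjacent in $T^\circ$, through an ordinary edge from some node $z$ to its child $z'$. Say that $v$ lies $j\ge0$ special edges below $z'$. Since $p$ has the same position in both images, $u$ lies $j$ special edges below $z$. For $j=0$ the pair is an edge of $T$. ∎

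**Proposition 1.** *Fix $\zeta\in(0,1)$. For large $m$ and for each of the two processes, there are a society and a run ending in consensus such that:*

1. *a $1-o(1)$ fraction of the voters initially rank $p$ first;*
2. *$p$ ends in position $\lambda+1$, where $\lambda=((1-\zeta)\kappa-o(1))m$ in the asynchronous case and $\lambda=\lfloor m/2\rfloor$ in the synchronous case;*
3. *in every initial vote, each other candidate is within $O(1)$ positions of its final position.*

*Proof.* **Asynchronous case.** Put $k=m'-1$, $\lambda=\lfloor(1-\zeta)\kappa k\rfloor$, and $\sigma=\kappa/(\kappa+\frac13)=0.383\ldots$ By (1),
$$\kappa\,\frac{1-\sigma}{\sigma}=\frac13,\qquad\frac2{1-\sigma}=3g(\tfrac13). \tag{7}$$
Call level $t$ *active* if $\lfloor2\sigma t\rfloor>\lfloor2\sigma(t-1)\rfloor$. An edge is special if its level is active and its letter is $1$. Since $2\sigma<4/5$, at most four consecutive levels are active.

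Fix a small $\varepsilon>0$ and put $J=\lceil\log^2m\rceil$. Call a word *typical* if

- all its letters are at most $2\log m$, and
- every $J$ consecutive letters have sum at most $(2+\varepsilon)J$ and include between $(\sigma-\varepsilon)J$ and $(\sigma+\varepsilon)J$ special edges.

Let $T$ consist of the typical words none of whose proper prefixes has $\lambda$ special edges.

On a downward path of $t$ edges in $T$, the number of special edges is within $\varepsilon t+J$ of $\sigma t$. The letter sum is at most $(2+\varepsilon)t+2J\log m$. In particular, $\|x\|=O(m)$ for all $x\in T$. By (7), the depth of $T^\circ$ is at most $\alpha k$, and a downward path with $N\ge\sqrt k$ ordinary edges has letter sum at most $\beta N$, where
$$\alpha=\frac{1-\zeta}3+O(\varepsilon),\qquad\beta=3g(\tfrac13)+O(\varepsilon).$$
At most $2^{S}$ words have letter sum at most $S$. Hence a node of $T^\circ$ has at most $2^{\beta N}$ descendants $N$ levels below it. The degrees of $T^\circ$ are $O(\log m)$. As $g(x)/x$ is continuous and strictly decreasing, $\alpha\beta<g(\alpha)$ holds for small enough $\varepsilon$.

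Lemma 6 therefore places $T$ in $P_{m'}$. Every chord has the form $\{z1^j,\,zi1^j\}$ with $2\le i\le2\log m$. So Lemma 3 applies and gives properties 2 and 3.

For property 1, consider the random word $\omega$ of Section 5.1. A letter exceeds $2\log m$ with probability $O(m^{-2})$. By Chernoff bounds, a given block of $J$ letters violates the second condition with probability $e^{-\Omega(J)}$. So with probability $1-o(1)$, the first $m$ letters of $\omega$ form a typical word. Since $\sigma-\varepsilon>\kappa$ for small $\varepsilon$, this word has a prefix in $T$ with $\lambda$ special edges. Such nodes are leaves of $T$, and their images rank $p$ first. By Lemma 3, $Z$ is one of them with probability $1-o(1)$.

**Synchronous case.** Put $k=m-1$ and $D=\lfloor2.05k\rfloor$. Divide the levels of $T_D$ into windows of $W=10^4$ consecutive levels. Working down from the root, declare an edge special if

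- its letter is $1$ and its level is odd, and
- the path above it has fewer than $W/4$ special edges in the same window, and fewer than $\lambda$ overall.

The contracted tree has bounded degree. A downward path with $N$ ordinary edges has at most $4N/3+O(1)$ edges in all. By (6), the growth hypothesis of Lemma 4 holds with $\beta=1.34$. With $\alpha=2.05$ we have
$$\alpha\beta=2.747<\log\tfrac{27}4=g(2)<g(\alpha).$$
So Lemma 6 applies. A chord would require special edges on two consecutive levels, so there are no chords. Lemma 5 now gives properties 2 and 3.

For property 1, sample independent letters as in Section 5.3, and ignore the overall cap $\lambda$ for the moment. The windows independently contribute $\min(V,W/4)$ special edges each, where $V$ is binomial with $W/2$ trials and success probability $\frac12-o(1)$. The mean contribution is at least
$$W/4-\sqrt{W/8}-o(1)>0.246W.$$
By (5) and the law of large numbers, the count is at least $0.245D$ for a $1-o(1)$ fraction of the voters. For large $m$ this exceeds $\lambda$. These voters therefore reach the cap and rank $p$ first. ∎

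### 6.2 The Largest Lead That Can Be Overturned

**Theorem 5.** *The supremum of the Borda leads that a run on $P_m$ can overturn is $(\kappa+o(1))m$ for asynchronous diffusion and $(\frac12-o(1))m$ for synchronous diffusion. In both cases, such leads can be lost by a candidate who is initially ranked first by a $1-o(1)$ fraction of the voters and is Pareto-dominated at the end.*

*Proof.* The upper bounds are Theorem 2 and the fact that no lead exceeds $m/2$.

For the lower bounds, take a society from Proposition 1. Let $y$ be its final ranking, and let $q$ be the candidate immediately above $p$ in $y$. Form a second society by renaming the candidates: fix $p$ and $q$, and reverse the order that the others have in $y$. Now add the two societies.

The last candidate of $y$ is near the bottom in every vote of the first society, and near the top in every vote of the second. So no vertex of one is equal or adjacent to a vertex of the other, and they evolve independently.

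Initially, the average position of $p$ is $o(m)$, that of $q$ is $\lambda\pm O(1)$, and that of every other candidate is $m/2\pm O(1)$. Thus $p$ has lead $\lambda-o(m)$. At the end, every voter prefers $q$ to $p$. In the asynchronous case, let $\zeta\to0$. ∎

In particular, no fixed share of first places below $100\%$ guarantees, for all $m$, that a Plurality or Condorcet winner survives either process.

## 7 Outlook

Majority diffusion on the swap graph moves the average voter by only $O(m)$ of the $\binom m2$ possible swaps. How much this can do to an election depends on the timing of the updates. Three questions remain.

**The synchronous constant.** We conjecture that Theorem 4 is asymptotically tight. With $\mu=3/2$ in (3), the minimum of $F_1$ is exactly $\ln2$, and $F_2$ is bounded below. Hence the drift is at most $(\gamma+o(1))m$ whenever the average voter makes only $o(m)$ moves to vertices that stay. A counterexample would need voters who repeatedly stop and restart.

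**Random schedules.** Our asynchronous upper bounds hold for every update order, while our constructions choose the order carefully. We do not know the largest expected drift when the next vertex is chosen at random.

**Generalized processes.** Lemma 2 covers majority diffusion on every undirected graph of voter types. It does not cover the weighted influences or local elections also considered in [9]. It would be useful to know which of these processes pay a positive entropy cost per swap, since Lemma 1 would then bound their drift by $O(m)$ as well.
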